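\documentclass[aps,preprint]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ng}{N_{\mathrm g}}

\begin{document}

\title{A square-root law and a forced power law for hub-activated
transmission in high-threshold random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Highly connected neurons (hubs) can support a signal on a weak chain of
ordinary neurons by echoing it. We determine how much such an echo can achieve
and what it demands of the network. The setting is a fixed, sparse random
network of unreliable, refractory, excitatory threshold units with baseline
degree $K\to\infty$ and threshold $\Theta\le K/\ln K$. Each group of a chain
supplies many more than $\ln K$, but far fewer than $\Theta$, inputs per
neuron. We prove that suitably tuned hubs, primed by a weak cue, enable
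transmission along any one of many overlapping chains once the chain-specific
input exceeds $(1+\varepsilon)\sqrt{2\Theta\ln K}$. For $\Theta=K^{o(1)}$ this
is sharp: below $(1-\varepsilon)\sqrt{2\Theta\ln K}$, no hub circuit with
random outputs sustains selective transmission over $\Theta$ links. We further
prove that if group-sized stimuli can start a long transmission, and the
activity subsides afterwards, then the hub degrees must follow a power law of
determined amplitude over a diverging range. If out-degree scales as in-degree
to the power $\nu\in[0,1]$, the exponent is $2+\nu$. The same exponent is
forced under any inhibition that keeps the firing probability of a
suprathreshold, non-refractory unit away from $0$ and $1$.
\end{abstract}

\maketitle

Broad degree distributions are found in technical, social and biological
networks \cite{BA}, and individual hub cells have been identified in the
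developing hippocampus \cite{Bonifazi}. Jahnke, Memmesheimer and Timme
\cite{JMT} proposed a function for such cells. Synchronous spikes can travel
along a chain of neuron groups \cite{Synfire}, but when the chain is embedded
in a recurrent network the activity tends either to fade or to engulf the
network \cite{Embed}. Hubs can answer the signal with a confined, unspecific
echo that carries it along a chain too weak to work alone. The evidence in
Ref.~\cite{JMT} consists of simulations of bimodal and scale-free networks and
an approximate iterated map. It leaves two basic questions open. How weak may
the chain be? And which degree distributions produce an echo that starts and
stops with the signal?

In this Letter we answer both questions for excitatory threshold units in the
limit of large degree and threshold. Without hubs, a group must deliver an
input of the order of the threshold $\Theta$. Hubs lower this requirement to
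the order of $\sqrt{\Theta\ln K}$, and for $\Theta=K^{o(1)}$ we find the exact
constant. If a large echo is also to be started by a small stimulus and to end
by itself, the hubs have to be scale-free. The theorems concern a network that
is drawn once and then kept fixed, and they use no mean-field assumption.
Complete proofs are in the Supplemental Material below.

Consider $N$ neurons, divided into a set $H$ of hubs and a set $V$ of non-hubs
with $|V|\ge N/2$. Neuron $i$ has a relative in-degree $w_i$ and a relative
out-degree $b_i$. For non-hubs $w_i=b_i=1$, and for hubs
$1\le b_i\le\min\{w_i,\Theta\}$. These deterministic numbers form the
\emph{hub profile}. Each connection $j\to i$, including $j=i$, is present
independently with probability $pw_ib_j\le1$, and $K=Np$. The bimodal network
of Ref.~\cite{JMT} has $b_i=1$ and one value of $w_i$ for all hubs. We measure
a set of neurons by its \emph{weight} $b(S)=\sum_{i\in S}b_i$. An equality or
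inclusion of sets holds ``up to $y$'' if the neurons violating it have weight
at most $y$.

Signals travel along groups of non-hubs. Every non-hub joins every group
independently with probability $a=\Ng/|V|$, so groups have mean size $\Ng$ and
may overlap. The groups are arranged in chains $G_0\to G_1\to\dots\to G_m$
with $m\ge1$. Each group occupies one position, and there are $P$ links in
all. A connection $j\to i$ has strength $1+\delta$ if $j\in G$ and $i\in G'$
for some link $G\to G'$, and strength $1$ otherwise, as in clipped Hebbian
storage \cite{Willshaw,LK}. We write $I_i(S)$ for the total strength of the
connections from $S$ to $i$, and $U(S)=\{i:I_i(S)\ge\Theta\}$ for the
suprathreshold neurons.

A suprathreshold neuron fires with probability $q$ unless it has just fired.
The active set $A_t$ thus obeys
\begin{equation}
A_{t+1}=\bigl[(U(A_t)\setminus A_t)\cap R_{t+1}\bigr]\cup Z_{t+1}.
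\label{eq:dyn}
\end{equation}
The independent noise sets $R_t$ contain each neuron independently with
probability $q$. The stimulus $Z_t\subset V$ may depend on the network and on
the noise up to time $t$. These are the probabilistic threshold units of
Ref.~\cite{JMT}, with the inhibition-dependent firing probability replaced by a
constant. A neuron that stays suprathreshold settles at the firing rate
$r=q/(1+q)$.

We fix $q\in(0,1)$ and $\delta>0$ and let $K\to\infty$ with
\begin{equation}
\ln K\ll p\Ng\ll\Theta\le K/\ln K,\qquad p\Theta^2\le1,\qquad
Pa^2\to\beta\in[0,\infty).
\label{eq:regime}
\end{equation}
Here $\ll$ means that the ratio tends to zero. \emph{All results assume
(\ref{eq:regime}).} The load $\beta$ fixes the fraction $1-e^{-\beta}$ of
strengthened connections among non-hubs. Three quantities govern transmission:
\begin{equation}
\Gamma=\frac{\Theta}{p\Ng},\qquad s=\delta e^{-\beta}qp\Ng,\qquad
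z=\sqrt{2\Theta\ln K}.
\end{equation}
The \emph{gain} $\Gamma\to\infty$ measures how far a group falls short of the
threshold. The \emph{drive} $s$ is the extra mean input that a firing group
gives to its successor, compared with other non-hubs.

Without hubs, such chains fail. With probability tending to one, every set of
$O(\Ng)$ neurons brings only $o(\Ng)$ neurons to threshold
[Eq.~(\ref{eq:weak})]. A vanishing fraction of hubs changes this.

\begin{theorem}\label{th:yes}
Fix $\varepsilon>0$ and $\nu\in[0,1]$, and let $s\ge(1+\varepsilon)z$. There
are a profile with $o(N)$ hubs and $b_i=w_i^\nu$, and numbers $g=o(\Ng)$ and
$\tau=O(\Gamma\ln K)$, such that with probability tending to one the following
holds for each chain $G_0\to\dots\to G_m$. Start from $A_0=\emptyset$,
stimulate $\lceil2g\rceil$ non-hubs at each of the times $1,\dots,\tau$, apply
the volley $Z_{\tau+1}=G_0\cap R_{\tau+1}$, and stop stimulating. Then:

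(a) At time $t=\tau+1+n$, for $0\le n\le m$, the active non-hubs are
$G_n\cap R_t$, up to $o(\Ng)$.

(b) At these times the active hubs agree, up to $o(\Ng)$, with a set that does
not depend on the connections, the groups or the chosen chain.

(c) Within $\tau$ steps after $G_m$ has fired, the activity has weight
$o(\Ng)$. Within $\log_2N$ further steps the network is silent.
\end{theorem}

Could other hubs, perhaps with oscillating or signal-specific activity, serve a
still weaker chain? The next theorem excludes this as long as transmission is
selective, that is, as long as few non-hubs outside the current group fire.

\begin{theorem}\label{th:no}
Fix $\varepsilon,\alpha\in(0,1)$, and let $\Theta=K^{o(1)}$ and
$s\le(1-\varepsilon)z$. There is an $\eta>0$ with the following property. For
any hub profile and any given chain of at least $\Theta$ links, with
probability tending to one there is no initial state $A_0$ from which the
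unstimulated dynamics satisfies
\begin{equation}
|A_n\cap G_n|\ge\alpha\Ng,\quad |(A_n\cap V)\setminus G_n|\le\eta\Ng
\qquad\text{for all }1\le n\le\lceil\Theta\rceil .
\label{eq:selective}
\end{equation}
This remains true if $A_{n+1}\cap H$ is an arbitrary, possibly random, function
of $n$ and $A_n$, chosen without knowledge of the connections into $V$.
\end{theorem}

For $\Theta=K^{o(1)}$ the critical drive is therefore
$(1+o(1))\sqrt{2\Theta\ln K}$. This also determines how many links, arranged in
chains of length at least $\Theta$, can be served in the regime
(\ref{eq:regime}). For $\beta>0$ and $|V|\sim N$ we have
$P\sim\beta e^{-2\beta}(\delta qK/s)^2$. At $s=z$ this is largest for
$\beta=1/2$, which gives
\begin{equation}
P_{\max}\sim\frac{(\delta qK)^2}{4e\,\Theta\ln K}.
\end{equation}
Groups large enough to work without hubs allow only $O(K^2/\Theta^2)$ links at
the same load, fewer by a factor of order $\Theta/\ln K$.

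The hubs constructed for Theorem~\ref{th:yes} have a power-law degree
distribution. This is unavoidable. Fix $\alpha>0$ and $D>0$, and let
$\ell\to\infty$ arbitrarily slowly with $K$. Start from silence and apply any
stimulus with $|Z_t|\le2\Ng$. Call the run a \emph{cycle} if, within $K^D$
steps,

(i) at least $\alpha\Ng$ non-hubs are suprathreshold at each of $\ell$
consecutive times, and

(ii) $b(A_t)\le\Ng$ at some later time.

\noindent For example, the runs of Theorem~\ref{th:yes} are cycles when
$m\to\infty$ (take $\alpha=1/2$, $D=3$ and $\ell=m$).

\begin{theorem}\label{th:zipf}
Take any hub profile for which the probability of a cycle stays bounded away
from zero. Then, for every $w=w(K)$ with $3(1+\delta)\le w\ll\Gamma$,
\begin{equation}
\sum_{i:\,w_i\ge w}b_i\sim\frac{\Theta}{rp}\,\frac1w .
\label{eq:zipf}
\end{equation}
In particular, if $b_i=w_i^\nu$ with a fixed $\nu\in[0,1]$, then
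\begin{equation}
\#\{i:w_i\ge w\}\sim\frac{\Theta}{(1+\nu)rp}\,w^{-(1+\nu)} .
\label{eq:tail}
\end{equation}
Suppose more generally that, given the network and the past, the neurons of
$U(A_t)\setminus A_t$ fire independently with arbitrary probabilities in a
fixed interval $[q_-,q_+]\subset(0,1)$. Then (\ref{eq:zipf}) and
(\ref{eq:tail}) hold up to constant factors.
\end{theorem}

Equation~(\ref{eq:tail}) describes a scale-free distribution of expected
in-degrees with density exponent $\gamma=2+\nu$. Hubs distinguished only by
their inputs must have $\gamma=2$. Hubs with proportional in- and out-degrees
must have $\gamma=3$. Every exponent in between occurs, by
Theorem~\ref{th:yes}. The last part of Theorem~\ref{th:zipf} covers the
inhibition of Ref.~\cite{JMT}, which acts through the firing probability,
provided that this probability stays away from $0$ and $1$.

An iterated map explains these results. Hub $i$ receives mean input $\Theta$
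when the active weight equals $\theta_i=\Theta/(pw_i)$. Put
\begin{equation}
H(x)=\{i\in H:\theta_i\le x\},\qquad \Phi(x)=r\,b(H(x)).
\label{eq:Phi}
\end{equation}
Under a stimulus of size $O(\Ng)$ the active weight changes roughly as
$x\mapsto\Phi(x)+O(\Ng)$. It has to climb to order $\Theta/p=\Gamma\Ng$. If
$\Phi$ lies well below the diagonal anywhere on the way, the echo stalls. If
$\Phi$ lies above the diagonal anywhere, the echo outlives the signal. Hence
$\Phi(x)\approx x$, which is (\ref{eq:zipf}). At the top, the echo gives each
non-hub an input with fluctuations of size $\sqrt\Theta$. Only a fraction
$K^{-1+o(1)}$ of the non-hubs may fire in error when $\Theta=K^{o(1)}$. Their
mean input must then stay $z$ below threshold, and the drive has to bridge this
gap.

This argument is not a proof. The same hubs and connections are used at every
step, so the active set becomes correlated with the wiring, and refractoriness
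lets the echo overshoot. For Theorem~\ref{th:yes} we keep the activity close to
a reference process that is independent of the wiring, with an error far
smaller than one group. For Theorem~\ref{th:no} we count entire histories of
non-hub activity, which removes the hub dynamics from the problem. For
Theorem~\ref{th:zipf} a two-step inequality shows that overshoots cannot carry
the echo across a dip of $\Phi$.

In summary, in the regime (\ref{eq:regime}) an unspecific hub echo reduces the
input that a chain must supply from order $\Theta$ to order
$\sqrt{\Theta\ln K}$, and a self-starting, self-terminating echo forces a power
law on the hubs. A bimodal network, or a scale-free one with the wrong exponent,
cannot complete a cycle at large gain. This is consistent with the simulations
of Ref.~\cite{JMT}, where the gain is moderate and hubs may be stimulated
directly.

Several ingredients have precedents. Closest to Theorem~\ref{th:zipf} is the
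work of Eckmann \textit{et al.}~\cite{Eckmann}. They found in a mean-field
quorum percolation model that a $k^{-2}$ in-degree tail yields the exponential
growth of bursts measured in cultures. The observation that this tail makes the
response of a threshold network linear is theirs. Offspring laws with the same
tail give very small critical probabilities for bootstrap percolation on trees
\cite{BGHJP}. Cauchy-distributed strengths remove hysteresis in threshold
networks \cite{Kusmierz}, and $\gamma=3$ is marginal for activation when in- and
out-degrees are correlated \cite{Holstein}. Recruitment of units at staggered
levels is familiar from neural integrators \cite{Integrator}.
Theorem~\ref{th:zipf} adds that the power law is necessary. It follows, in a
fixed network with refractoriness, from the sole requirement that the echo
starts and stops. Weak chains can also be supported by external oscillations
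\cite{Osc} or by recurrence within groups \cite{Chenkov}, and mean-field
capacities are known when the threshold can be chosen freely \cite{LK}. We know
of no earlier sharp bound on what hubs can contribute at a given threshold.

The results have limits. They are asymptotic, they concern threshold units
rather than integrate-and-fire neurons, and they assume sparser networks than
those simulated in Ref.~\cite{JMT}. Theorems~\ref{th:yes} and \ref{th:no} do
not include inhibition of the signal-carrying neurons, and
Theorem~\ref{th:yes} includes none of the hubs either. Hub outputs are random
throughout, so targeted wiring is not covered. Finally, Theorem~\ref{th:zipf}
shows that the amplitude of the power law must be tuned. Whether plasticity can
perform this tuning remains open.

\section*{Supplemental Material}

\subsection{Basic estimates}

Write $L=\ln K$ and $u=q\Ng$. Let $G^+$ be the successor of a group $G$, with
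$G^+=\emptyset$ at the end of a chain. By (\ref{eq:regime}),
\[
1/a\gg L,\qquad P\le K^2,\qquad \Theta\le1/p,\qquad L/p=o(\Ng).
\]
An event holds \emph{with overwhelming probability} (w.o.p.) if its failure
probability decays faster than every power of $K$. Our estimates are uniform in
the time and the group concerned. We use the noise only at times up to $K^{O(1)}$,
and we intersect $K^{O(1)}$ such events without comment. Positive constants are
denoted by $c$. We use three standard facts.

(F1) Let $F$ be an ordered set, determined by the past, with $b(F)=O(\Theta/p)$.
Retain its members independently. Then w.o.p.\ the retained weight of every
initial segment of $F$ is within $L/p$ of its mean. Indeed,
$\sum_{i\in F}b_i^2\le\Theta b(F)$, so the maximal form of Hoeffding's
inequality \cite{Hoeffding} bounds the failure probability by
$2\exp[-2(L/p)^2/(\Theta b(F))]\le2e^{-cL^2}$. Hubs are always ordered by
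$\theta_i$.

(F2) If neurons are selected independently and the expected selected weight is
$\mu$, then w.o.p.\ the selected weight is at most $2\mu+L/p$. This follows from
the exponential Markov inequality with parameter $1/\Theta$.

(F3) For $x\ge1/p$, the number of sets with at most $x$ elements is at most
$K^x(1+1/K)^N\le e^{x(L+1)}$.

By Bernstein's inequality and (F2), w.o.p.\ all groups satisfy
\begin{equation}
|G|=\Ng+O(L/p),\qquad |G\cap R_t|=u+O(L/p),\qquad |G\cap G^+|\le2a\Ng+L/p .
\label{eq:sizes}
\end{equation}

Let $k_i(S)$ be the number of connections from $S$ to $i$. Then
$I_i(S)=k_i(S)$ for hubs and $I_i(S)\le(1+\delta)k_i(S)$ for non-hubs.

\begin{lemma}\label{lem:mix}
Let $0<\eta\le1$ and $\eta^2px\ge18L$. W.o.p., for every set $S$ with
$b(S)\le x$,
\[
|k_i(S)-pw_ib(S)|\le\eta pw_ix
\]
holds for all $i$ outside a set of weight at most $18L/(\eta^2p)$.
\end{lemma}

\begin{proof}
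Fix $S$, let $E$ be the exceptional set, and put $\lambda=\eta^2px/6\ge L$. The
events $\{i\in E\}$ are independent. By Chernoff's bound and $w_i\ge b_i$, they
have probabilities at most $2e^{-2\lambda b_i}$. Hence
$\mathbb E\,e^{\lambda b(E)}\le\exp(2Ne^{-\lambda})\le e^{2x}$, and
\[
\mathbb P\bigl[b(E)>18L/(\eta^2p)\bigr]\le e^{2x-3xL}.
\]
By (F3), the sum over all $S$ is at most $e^{-xL}$ for large $K$.
\end{proof}

At any scale $x\gg L/p$ we may let $\eta\to0$ so slowly that the exceptional
weight is $o(x)$. Taking instead $\eta=1/2$ at the scale
$x_*=\Theta/[2(1+\delta)p]$ shows that w.o.p.
\begin{equation}
|U(S)\cap V|\le72L/p=o(\Ng)\qquad\text{whenever }b(S)\le x_* .
\label{eq:weak}
\end{equation}

For a non-hub $i$, let $\Pi_i$ be the union of the groups $G$ with $i\in G^+$.
Given the groups, its mean input from a fixed set $S$ is
\begin{equation}
\mu_i(S)=p\,b(S)+\delta p\,|S\cap\Pi_i| .
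\label{eq:mean}
\end{equation}
If $p\,b(S)\le\Theta$ and $|S\cap V|=O(\Ng)$, the variance of $I_i(S)$ is at
most $\Theta+O(p\Ng)=(1+o(1))\Theta$. Since $z=o(\Theta)$, Bernstein's
inequality then gives, for fixed $\kappa>0$,
\begin{equation}
\mathbb P\bigl[|I_i(S)-\mu_i(S)|\ge\kappa z\bigr]\le K^{-\kappa^2+o(1)} .
\label{eq:bern}
\end{equation}

\begin{lemma}\label{lem:cross}
W.o.p., for every group $G$ and time $t$, all but at most $1/p$ of the non-hubs
$i\notin G^+$ satisfy $\delta p\,|(G\cap R_t)\setminus\Pi_i|=(1+o(1))s$.
\end{lemma}

\begin{proof}
Fix $i$. Let $M$ count the links whose source is not $G$ and whose target
contains $i$. It is binomial, and $1/a\gg L$ gives $aM=\beta+o(1)$ w.o.p.
Condition on $G$, on $R_t$ and on the memberships of $i$, with $i\notin G^+$.
Each other member of $G\cap R_t$ avoids $\Pi_i$ independently, with probability
$(1-a)^M=e^{-\beta}+o(1)$. Since $u\gg L$, the claim for this $i$ holds w.o.p.
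By Markov's inequality, the probability of more than $N/K=1/p$ exceptions is at
most $K$ times the failure probability for one neuron.
\end{proof}

\subsection{Transmission above the critical drive: proof of Theorem~\ref{th:yes}}

\emph{The profile.} Since $p\Ng\ge cz\gg\max\{\sqrt\Theta,L\}$, we can choose
$g$ with
\begin{equation}
\max\{\sqrt\Theta,L\}\ll pg\ll p\Ng,\qquad \Ng\le Lg .
\label{eq:g}
\end{equation}
Put $\varepsilon_0=\varepsilon/[2(1+\varepsilon)]$, and define $h$ and $\tau$ by
\begin{equation}
ph+(1+\delta)pu=\Theta+\varepsilon_0s,\qquad\tau=\lceil2h/g\rceil .
\label{eq:h}
\end{equation}
Then $h\sim\Theta/p$, $h+u\le\Theta/p-\delta u/2$ and $\tau=O(\Gamma L)$. Define
hubs $i=1,2,\dots$ recursively by
\[
\theta_i=g+r\sum_{j<i}b_j,\qquad w_i=\frac{\Theta}{p\theta_i},\qquad
b_i=w_i^\nu,
\]
and stop as soon as $r\sum_jb_j\ge h$. We have $g\le\theta_i<h+g$, so
$1\le w_i\le\Theta$ and $pw_ib_j\le1$. There are $O(\Theta/p)=o(N)$ hubs.
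Since $b_i\le\Theta=o(g)$,
\begin{equation}
\Phi(x)=\min\{(x-g)_+,h\}+o(g)\quad\text{uniformly in }x.
\label{eq:line}
\end{equation}

\emph{The reference process.} Let $Y_0$ contain each hub independently with
probability $r$, and put $Y_{t+1}=(H\setminus Y_t)\cap R_{t+1}$. This is how the
hubs would fire if they were always suprathreshold. As $q(1-r)=r$, each $Y_t$
contains each hub independently with probability $r$. By (F1), w.o.p.
\begin{equation}
b(Y_t\cap H(x))=\Phi(x)+o(g)\quad\text{uniformly in }x.
\label{eq:Y}
\end{equation}
We use \emph{reference sets} of two types. Those of type I are $Y_t\cap H(jg)$
for integers $0\le j\le h/g+2$; their \emph{target} is $\emptyset$. Those of
type II are $Y_t\cup(G\cap R_t)$; their target is $G^+$. There are $K^{O(1)}$
reference sets. They are independent of the connections and w.o.p.\ have weight
at most $\Theta/p$.

\begin{lemma}\label{lem:fine}
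Fix $C$. W.o.p., for every reference set $S$ and every set $A$ that equals $S$
up to $Cg$, the following hold up to $o(g)$: the set $U(A)\cap V$ is the target
of $S$, and $U(A)\cap H=H(b(A))$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:mix} at scale $Cg$ to $A\setminus S$ and $S\setminus A$.
Outside a set of weight $o(g)$,
\begin{align}
I_i(A)&=I_i(S)+O(pg)=I_i(S)+o(s) &&(i\in V),\label{eq:pertV}\\
k_i(A)-k_i(S)&=pw_i\,[\,b(A)-b(S)+o(g)\,] &&(i\in H).\label{eq:pertH}
\end{align}
It remains to control the input from $S$. For this we condition on the groups,
the noise and $Y_0$.

Consider the non-hubs first. By (\ref{eq:sizes}), (\ref{eq:mean}), (\ref{eq:h}),
(\ref{eq:Y}) and Lemma~\ref{lem:cross}, members of the target have
$\mu_i(S)=\Theta+(\varepsilon_0+o(1))s$. All but $1/p$ of the others have
$\mu_i(S)\le\Theta-(1-\varepsilon_0-o(1))s$. Here
$\varepsilon_0s\ge\varepsilon z/2$ and $(1-\varepsilon_0)s\ge(1+\varepsilon/2)z$.
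By (\ref{eq:pertV}), an error therefore requires $I_i(S)$ to deviate from its
mean by at least $\varepsilon z/4$ inside the target, or by at least
$(1+\varepsilon/4)z$ outside it. By (\ref{eq:bern}) and (\ref{eq:g}), the
expected number of such deviations is at most $2\Ng K^{-c}+N/K=o(g)$. By (F2),
their number is $o(g)$ w.o.p.

For the hubs, choose $\eta\to0$ with $\eta pg\gg\sqrt\Theta$. Call hub $i$ bad if
\[
\Bigl|\frac{k_i(S)}{pw_i}-b(S)\Bigr|>\eta\bigl(g+|\theta_i-b(S)|\bigr).
\]
The variance of $k_i(S)/(pw_i)$ is at most $\Theta/p^2$. By (\ref{eq:line}), the
hubs with $\theta_i$ in any interval of length $g$ have weight $O(g)$.
Chebyshev's inequality thus bounds the expected weight of the bad hubs by
\[
\frac{\Theta}{\eta^2p^2}\sum_{i\in H}\frac{b_i}{(g+|\theta_i-b(S)|)^2}
=O\Bigl(\frac{\Theta}{\eta^2p^2g}\Bigr)=o(g).
\]
By (F2), their weight is $o(g)$ w.o.p. A hub that is not bad and obeys
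(\ref{eq:pertH}) satisfies
\[
\Bigl|\frac{k_i(A)}{pw_i}-b(A)\Bigr|\le\eta\,|\theta_i-b(A)|+o(g).
\]
It lies in $U(A)$ exactly when $k_i(A)/(pw_i)\ge\theta_i$. This can disagree
with $b(A)\ge\theta_i$ only if $|\theta_i-b(A)|=o(g)$. Such hubs have weight
$o(g)$ by (\ref{eq:line}).
\end{proof}

The lemma turns an error of size $Cg$ into one of size $o(g)$, with a bound that
does not depend on time. This is why errors will not accumulate.

\emph{One step.} Put $x_t=b(A_t)$, $e_t=b(A_t\cap H)$ and $F_t=H(x_t)$. Let $d_t$
be the weight of the symmetric difference between $A_t\cap H$ and
$Y_t\cap F_{t-1}$. Whenever Lemma~\ref{lem:fine} applies to $A_t$, we have
$A_{t+1}\cap H=(F_t\setminus A_t)\cap R_{t+1}$ up to $o(g)$. Also
$Y_{t+1}\cap F_t=(F_t\setminus Y_t)\cap R_{t+1}$. Hence (F1) gives
\begin{align}
e_{t+1}&=q\,b(F_t\setminus A_t)+o(g),\label{eq:e}\\
d_{t+1}&\le q\,[\,d_t+b(F_t\setminus F_{t-1})\,]+o(g).\label{eq:d}
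\end{align}
Set $C_1=4/[r(1-q)]$ and $C=C_1+3+2/r$. If $d_t\le C_1g$ and $|A_t\cap V|\le3g$,
then Lemma~\ref{lem:fine} applies with a reference set of type I.

\emph{Ignition.} We claim that for $1\le t\le\tau$,
\begin{gather*}
x_t=e_t+2g+o(g),\qquad e_t\le h+g,\qquad |x_t-x_{t-1}|\le3g,\\
F_{t-1}\subset F_t,\qquad d_t\le C_1g,
\end{gather*}
and that $A_t\cap H\subset F_{t-1}$ up to $o(g)$. This holds at $t=1$, where
$e_1=d_1=0$. Suppose that it holds at $t<\tau$. By Lemma~\ref{lem:fine}, only
$o(g)$ unstimulated non-hubs fire next, and $A_{t+1}\cap H\subset F_t$ up to
$o(g)$. Since $b(F_t\setminus F_{t-1})\le4g/r$, inequality (\ref{eq:d}) gives
$d_{t+1}\le C_1g$. Since $q=(1+q)r$, Eqs.~(\ref{eq:line}) and (\ref{eq:e}) give
\[
e_{t+1}=(1+q)\min\{e_t+g,h\}-qe_t+o(g).
\]
If $e_t\le h-g$, the echo grows by $(1+q)g+o(g)$ and stays below $h+g$. In this
case $F_t\subset F_{t+1}$. Otherwise $|e_t-h|\le g$, and so
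$|e_{t+1}-h|\le qg+o(g)$. Then $x_{t+1}>h+g$ and $F_{t+1}=H$. In both cases
$|x_{t+1}-x_t|\le3g$, which proves the claim.

The second case is reached within $h/g$ steps and then persists. During the
remaining steps, whose number diverges, (\ref{eq:d}) reads
$d_{t+1}\le qd_t+o(g)$. Thus $F_\tau=H$ and $d_{\tau+1}=o(g)$.

\emph{Transmission.} Let $t=\tau+1+n$ with $n\le m$. Suppose that $F_{t-1}=H$,
that $d_t=o(g)$, and that $A_t\cap V=G_n\cap R_t$ up to $o(g)$. We have just
shown this for $n=0$. Then $x_t=h+u+o(g)>h+g$, so $F_t=H$.
Lemma~\ref{lem:fine} applies with a reference set of type II. It gives
$d_{t+1}\le qd_t+o(g)$ and $U(A_t)\cap V=G_n^+$ up to $o(g)$.

A refractory member of $G_n^+$ either lies in $G_n\cap G_n^+$ or is one of the
$o(g)$ errors of Lemma~\ref{lem:fine} at the preceding step. By (\ref{eq:sizes}),
(\ref{eq:g}) and $a\ll1/L$, we have $|G_n\cap G_n^+|=o(g)$. So
$A_{t+1}\cap V=G_n^+\cap R_{t+1}$ up to $o(g)$, uniformly in $n$. This proves
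(a), and it proves (b) with the set $Y_t$.

\emph{Termination.} One step after $G_m$ fires, $x_t=h+o(g)$ and
$|A_t\cap V|=o(g)$. As long as $F_t\subset F_{t-1}$, Lemma~\ref{lem:fine} and
(\ref{eq:d}) keep $|A_{t+1}\cap V|$ and $d_{t+1}$ at $o(g)$. Then (\ref{eq:Y})
gives
\[
x_{t+1}=\Phi(x_t)+o(g)=(x_t-g)_++o(g).
\]
So $x_t$ decreases, which preserves the inclusion, until it is $o(g)$. This takes
$(1+o(1))h/g\le\tau$ steps.

Finally, let $\Theta'=\Theta/(1+\delta)$ and $c_1=1/[2e(1+\delta)]$, and consider
sets $S$ with $b(S)\le c_1g$. Recall that $pw_i\le\Theta/g$ for all $i$.
Lemma~\ref{lem:mix} with $\eta=1$ shows that $b(U(S))\le18L/p=o(g)$, so the
activity remains in this class. If $|S|=k\ge1$, Chernoff's bound shows that each
neuron lies in $U(S)$ with probability at most $v^{\Theta'}$, where
\[
v=\min\{1/2,\;e(1+\delta)k\Theta/g\}.
\]
Also $N/k\le K^2/v$. Let $k'=\lceil k/2\rceil$. The probability that some such
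$S$ of size $k$ has $|U(S)|\ge k'$ is at most
\[
\binom Nk\binom N{k'}v^{\Theta'k'}
\le\bigl[(2eK^2/v)^3v^{\Theta'}\bigr]^{k'}
\le\bigl(K^72^{3-\Theta'}\bigr)^{k'} .
\]
Since $\Theta'\gg L$, the sum over $k$ decays faster than every power of $K$. So
w.o.p.\ the number of active neurons more than halves at each further step,
whatever the noise. This proves (c). \qed

\subsection{No transmission below the critical drive: proof of Theorem~\ref{th:no}}

Let $m_0=\lceil\Theta\rceil$, and fix
$0<\eta<\min\{\alpha\varepsilon^2/32,\ \varepsilon qe^{-\beta}/8\}$. Condition on
the groups and the noise. We may assume (\ref{eq:sizes}), the conclusion of
Lemma~\ref{lem:cross}, and $|V\cap R_n|\ge2qN/5$ for $n\le m_0$. Since
$m_0a\to0$, Markov's inequality also lets us assume
\begin{equation}
\sum_{1\le n<n'\le m_0}|G_n\cap G_{n'}|=o(m_0\Ng).
\label{eq:disjoint}
\end{equation}

\emph{A high background is not selective.} Call a set $S$ with
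$b(S)\le2\Theta/p$ \emph{hot at time $n$} if at least half of the neurons
$i\in V\cap R_n$ have $\mu_i(S)\ge\Theta-(1-\varepsilon/2)z$.

We use Kolmogorov's lower bound \cite[Lemma~8.1]{LT}. For a sum $X$ of
independent, centered, uniformly bounded variables with total variance
$\sigma^2$, and for $\sigma\ll y\ll\sigma^2$, it states that
$\mathbb P(X>y)\ge\exp[-(1+o(1))y^2/(2\sigma^2)]$.

Take a neuron $i$ as in the definition. Delete summands of $I_i(S)$ until its
mean exceeds $\Theta-(1-\varepsilon/2)z$ by at most $1+\delta$. The connection
probabilities are at most $p\Theta=o(1)$, so the remaining variance lies between
$(1-o(1))\Theta$ and $(1+\delta)\Theta$. Hence
\[
\mathbb P[i\in U(S)]\ge K^{-(1-\varepsilon/2)^2-o(1)}\ge K^{-1+\varepsilon/2}.
\]
These events are independent over $i$. So for hot $S$,
\begin{equation}
|U(S)\cap V\cap R_n|\ge qK^{\varepsilon/2}/(10p)\gg\Ng ,
\label{eq:hot}
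\end{equation}
except with probability $\exp(-cK^{\varepsilon/2}/p)$. By (F3) there are at most
$\exp(K^{o(1)}/p)$ sets to consider. Thus w.o.p.\ (\ref{eq:hot}) holds for all hot
sets and all $n\le m_0$.

Now suppose that a trajectory satisfies (\ref{eq:selective}), and let
$1\le n<m_0$. Both $A_n$ and $A_{n+1}$ contain at most $2\Ng$ non-hubs. By
(\ref{eq:hot}), no subset of $A_n$ is hot at time $n+1$. Every set with weight
between $\Theta/p$ and $2\Theta/p$ is hot, so $b(A_n)\le\Theta/p$. As $A_n$ is
not hot, at least $qN/5$ non-hubs $i$ have
$\mu_i(A_n)<\Theta-(1-\varepsilon/2)z$. Choose one that is outside $G_{n+1}$ and
is not exceptional in Lemma~\ref{lem:cross} for $G_n$ and $R_n$. Since
$A_n\subset R_n$, every non-hub $j$ satisfies
\[
\mu_j(A_n)-\mu_i(A_n)\le\delta p\,|(A_n\cap V)\setminus\Pi_i|
\le(1+o(1))s+\delta p\eta\Ng\le(1-3\varepsilon/4)z .
\]
Therefore
\begin{equation}
\mu_j(A_n)\le\Theta-\varepsilon z/4\qquad\text{for all }j\in V
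\text{ and }1\le n<m_0 .
\label{eq:cold}
\end{equation}

\emph{Fluctuations cannot carry the signal.} Condition also on the connections
into the hubs or, in the general version, on the hub rule. A \emph{script}
consists of a set $A_1$ of weight at most $\Theta/p$ and of sets $A_n\cap V$ for
$2\le n\le m_0$, all satisfying (\ref{eq:selective}). By (F3), the number of
scripts is at most
\[
e^{\Theta(L+1)/p}\bigl[2^{2\Ng}e^{\eta\Ng(L+1)}\bigr]^{m_0}
=\exp[(\eta+o(1))\,m_0\Ng L].
\]
Through the hub rule, a script determines complete sets $A_1,\dots,A_{m_0}$
without reference to the connections into $V$. We need only consider scripts for
which these sets obey (\ref{eq:cold}).

By (\ref{eq:disjoint}), at least $\alpha m_0\Ng/2$ distinct non-hubs fire in such
a script at the times $2,\dots,m_0$. If the script is realized, each of them is
suprathreshold for the set preceding its first such spike. These events involve
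the inputs of different neurons and are independent. By (\ref{eq:bern}) and
(\ref{eq:cold}), each has probability at most $K^{-\varepsilon^2/16+o(1)}$. The
probability that any of these scripts is realized is therefore at most
\[
\exp\bigl[(\eta-\alpha\varepsilon^2/32+o(1))\,m_0\Ng L\bigr],
\]
which tends to zero. \qed

\subsection{Necessity of the power law: proof of Theorem~\ref{th:zipf}}

Put $x=\Theta/(pw)$, so that $\Ng\ll x\le2x_*/3$. Equation~(\ref{eq:zipf}) says
that $\Phi(x)\sim x$. We show that if this fails along a subsequence, then along
that subsequence w.o.p.\ there is no cycle. Write $x_t=b(A_t)$. By
(\ref{eq:weak}), $x_t>x_*$ at each of the $\ell$ times in (i).

\emph{Too many hubs: the echo does not stop.} Suppose that
$\Phi(x)\ge(1+2\varepsilon)x$ for a fixed $\varepsilon\in(0,1/2)$. Choose
$F\subset H(x)$ with $r\,b(F)=(1+2\varepsilon+o(1))x$, and put $f_t=b(A_t\cap F)$.

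If $x_t\ge(1+\varepsilon)x$, then $A_t$ has a subset of weight between
$(1+\varepsilon)x$ and $2x$. Lemma~\ref{lem:mix}, at scale $2x$ with
$\eta=\varepsilon/2$, shows that $F\subset U(A_t)$ up to $o(x)$. By (F1),
$f_{t+1}=q[b(F)-f_t]+o(x)$, and hence
\begin{equation}
|f_{t+1}-r\,b(F)|\le q\,|f_t-r\,b(F)|+o(x).
\label{eq:latch}
\end{equation}
This applies at the $\ell$ times in (i). Immediately afterwards
$f_t=r\,b(F)+o(x)$, because $\ell\to\infty$. Then
$x_t\ge f_t\ge(1+\varepsilon)x$, so (\ref{eq:latch}) applies again. By induction
it applies up to time $K^D$, and (ii) fails.

Thus $\Phi(x)\le(1+o(1))x$. The same holds at the levels $jx/J$, $1\le j\le J$,
for every fixed $J$. Since $\Phi$ is nondecreasing,
\begin{equation}
\Phi(y)\le y+o(x)\quad\text{uniformly for }0\le y\le x.
\label{eq:below}
\end{equation}

\emph{Too few hubs: the echo does not start.} Suppose that
$\Phi(x)\le(1-2\varepsilon)x$. We show by induction that $x_t\le(1-\varepsilon)x$
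for all $t\le K^D$, which rules out (i). This holds for $t=0,1$. Assume it for
$t-1$ and $t$.

Use (\ref{eq:weak}) and Lemma~\ref{lem:mix} at scale $x$, with $\eta\to0$ slowly.
For every $A$ of weight at most $x$ they give
\begin{equation}
H(b(A)-\eta x)\subset U(A)\subset H(b(A)+\eta x)\quad\text{up to }o(x).
\label{eq:sandwich}
\end{equation}
At each time $t'$ we apply (F1) to the initial segments of
$H(x)\setminus A_{t'}$. The stimulus has weight $o(x)$. So if $F=H(y)$ with
$y\le x$ contains $U(A_t)$ up to $o(x)$, then
\begin{equation}
x_{t+1}\le q\,[\,b(F)-b(A_t\cap F)\,]+o(x).
\label{eq:step}
\end{equation}
For all these sets $r\,b(F)\le(1-2\varepsilon)x$. We distinguish two cases.

If $x_{t-1}\le x_t+2\eta x$, take $F=H(x_t+3\eta x)$. By (\ref{eq:sandwich}), it
contains $U(A_t)$ and $U(A_{t-1})$, and hence $A_t$, up to $o(x)$. Using
$q=r+qr$ and (\ref{eq:below}) in (\ref{eq:step}), we obtain
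\[
x_{t+1}\le r\,b(F)+q\,[\,r\,b(F)-x_t\,]+o(x)\le(1-2\varepsilon)x+o(x).
\]

If $x_{t-1}>x_t+2\eta x$, take $F=H(x_t+\eta x)$. By (\ref{eq:sandwich}),
$U(A_t)\subset F\subset U(A_{t-1})$ up to $o(x)$. The set $F$ depends on $R_t$,
but (F1) holds for all initial segments at once. Hence
$b(A_t\cap F)\ge q[b(F)-x_{t-1}]-o(x)$. Since $q(1-q)=(1-q^2)r$, inequality
(\ref{eq:step}) gives
\[
x_{t+1}\le(1-q^2)\,r\,b(F)+q^2x_{t-1}+o(x)
\le(1-\varepsilon)x-(1-q^2)\varepsilon x+o(x).
\]
In both cases $x_{t+1}\le(1-\varepsilon)x$ for large $K$. This proves
(\ref{eq:zipf}).

\emph{Variable firing probabilities.} Suppose that
$q_+b(H(x))\le(1-2\varepsilon)x$. By (\ref{eq:sandwich}) and (F1),
$x_t\le(1-\varepsilon)x$ implies
\[
x_{t+1}\le q_+b(H(x))+o(x)\le(1-\varepsilon)x,
\]
so (i) fails. Suppose instead that $q_-(1-q_+)b(H(x))\ge(1+2\varepsilon)x$. Choose
$F\subset H(x)$ with $q_-(1-q_+)b(F)=(1+2\varepsilon+o(1))x$. By (F1),
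$f_t\le q_+b(F)+o(x)$ at all times. As in the first part of the proof,
$x_t\ge(1+\varepsilon)x$ implies
\[
x_{t+1}\ge q_-[b(F)-f_t]-o(x)\ge(1+\varepsilon)x,
\]
so (ii) cannot follow (i). Therefore
\[
\frac{1-o(1)}{q_+}\le\frac{b(H(x))}{x}\le\frac{1+o(1)}{q_-(1-q_+)} .
\]

\emph{The degree tail.} Let $W(w)$ be the left side of (\ref{eq:zipf}), and let
$b_i=w_i^\nu$. Summation by parts gives
\[
\#\{i:w_i\ge w\}=w^{-\nu}W(w)-\nu\int_w^\infty v^{-\nu-1}W(v)\,dv .
\]
For fixed $J>1$, Eq.~(\ref{eq:zipf}) holds uniformly on $[w,Jw]$, because it holds
for every admissible sequence. The range $v>Jw$ contributes at most
$(Jw)^{-\nu}W(Jw)$. Letting $K\to\infty$ and then $J\to\infty$ yields
(\ref{eq:tail}). For variable firing probabilities, the count lies between
$(Jw)^{-\nu}[W(w)-W(Jw)]$ and $w^{-\nu}W(w)$. For a large fixed $J$, both bounds
are of order $(\Theta/p)\,w^{-1-\nu}$. \qed

\end{document}
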